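\documentclass[12pt]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb}
\newtheorem{Thm}{Theorem}
\newtheorem{Cor}{Corollary}
\newtheorem{Lem}{Lemma}
\newtheorem*{PropA}{Proposition 1a}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbf E}
\newcommand{\Prob}{\mathbf{Pr}}
\newcommand{\G}{\mathcal G}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\gv}{gv}
\DeclareMathOperator{\Var}{Var}
\title[A converse to the concentration bound]{A converse to the concentration bound for polytopes: vertices, integer points and graph factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $P$ be a polytope cut out of the unit cube or the nonnegative orthant by $m$ linear equations. Maximum entropy, combined with an estimate of Littlewood--Offord type, gives an explicit number $\G$ such that $P$ has at most $3^m\G$ integer points. We prove that the subdivision of $P$ by the integer grid has at least $5^{-m}\G$ vertices. The equations may have arbitrary real coefficients. When these vertices are all integral, as they are for any section of the cube with integer vertices, $\G$ therefore counts the integer points to within a factor exponential in $m$ alone.

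The same method shows that a centrally symmetric polytope with $2n$ facets and dimension $n-m$ has at least $2^n(cm/n)^{m/2}$ vertices, where $c>0$ is absolute. Applied to the integer hull, it counts the subgraphs with prescribed feasible degrees of any loopless multigraph on $m$ vertices to within a factor $36^m$.
\end{abstract}
\maketitle

\section{Introduction}

Consider a polytope $P=\{x\in\R^n: x\geq 0,\ Ax=b\}$ defined by $m$ equations. Barvinok and Hartigan~\cite{BH} associate with it a vector $X$ of independent geometric random variables, of largest possible entropy $H(X)$ subject to $\E X\in P$, and show that
$$|P\cap\Z^n|=e^{H(X)}\,\Prob[AX=b].$$
Bernoulli variables do the same for $0$-$1$ points. Under suitable analytic conditions, a local central limit theorem evaluates the last factor.

Shapiro~\cite{Sh} asked what can be said without such conditions. He treated the question as a Littlewood--Offord problem, and bounded $\Prob[AX=b]$ from above in terms of the linear dependences among the columns of $A$. For instance, if the columns split into $p$ bases and the variances stay away from zero, his bound has order $p^{-m/2}$. He also noticed, in computations with contingency tables, that the error of his simplest bound hardly depended on the size of $b$.

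Estimates of this kind cannot always be reversed, since $P$ may have no integer points. We show that they can always be reversed for a slightly larger set: the vertices of the pieces into which the hyperplanes $x_j\in\Z$ cut $P$. Up to a factor $C^m$, the concentration bound lies between the number of integer points and the number of these vertices. For many polytopes of combinatorial optimization the two sets coincide, and the bound then gives the count. This uses the integrality of one polytope. It requires neither unimodularity of $A$ nor any log-concavity of a generating function.

\section{Summary of results}

\subsection{Definitions and notation}
We write $\Omega$ for either $[0,1]^n$ (the {\sl binary case}) or $\R^n_{\geq0}$ (the {\sl unrestricted case}). Polytopes are nonempty and bounded. Let $A$ be a real $m\times n$ matrix with nonzero columns $a_1,\ldots,a_n$, and let $\rk(J)$ be the rank of the columns indexed by $J$. We assume that
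$$P=\{x\in\Omega: Ax=b\}$$
is a polytope.

A {\sl grid vertex} of a polytope $Q\subseteq\Omega$ is a vertex of $Q\cap(k+[0,1]^n)$ for some $k\in\Z^n$. The set $\gv(Q)$ of grid vertices contains $Q\cap\Z^n$, and $Q$ is {\sl box-integer} if the two sets are equal. In the binary case, grid vertices are just vertices, so box-integer means that the vertices are integral.

The {\sl maximum-entropy vector} $X$ of $Q$ has independent coordinates, Bernoulli in the binary case and geometric in the unrestricted case. Its mean $z$ is chosen in $Q$ to maximize $H(X)$. Logarithms are natural. We put $v_j=\Var X_j$, which is $z_j(1-z_j)$ or $z_j(1+z_j)$ respectively, and $v(J)=\sum_{j\in J}v_j$.

Starting from $F_0=\emptyset$, let $F_i$ be a largest set $F\supsetneq F_{i-1}$ maximizing
$$\frac{v(F)-v(F_{i-1})}{\rk(F)-\rk(F_{i-1})},$$
and stop when $F_i=\{1,\ldots,n\}$. Each $F_i$ contains all columns in its span, so the denominators are positive. Denote the maximum by $\rho_i$, and set $m_i=\rk(F_i)-\rk(F_{i-1})$. The $\rho_i$ are nonincreasing, since otherwise $F_{i+1}$ would have been preferred to $F_i$. Define
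$$D=\prod_i(1+2\rho_i)^{m_i},\qquad \G(Q)=\frac{e^{H(X)}}{\sqrt D}.$$
If the columns split into $p$ bases of $\R^m$ and all variances equal $v$, then $D=(1+2pv)^m$. In general, Jensen's inequality gives
\begin{equation}\label{jensen}
D\leq\Big(1+\frac2m\sum_jv_j\Big)^m.
\end{equation}

\subsection{Results}
Our main result is a lower bound. Note that $e\sqrt\pi<5$.

\begin{Thm}
In both cases, $|\gv(P)|\geq(e\sqrt\pi)^{-m}\,\G(P)$.
\end{Thm}

It is the converse of the following form of the concentration bound.

\begin{Thm}
For every polytope $Q\subseteq P$, we have $|Q\cap\Z^n|\leq\G(Q)$ in the binary case and $|Q\cap\Z^n|\leq3^m\G(Q)$ in the unrestricted case.
\end{Thm}

\begin{Cor}
If $P$ is box-integer, then
$$5^{-m}\,\G(P)\leq|P\cap\Z^n|\leq3^m\,\G(P).$$
In the binary case the factor $3^m$ may be omitted.
\end{Cor}

We can also account for the numerical observation in~\cite{Sh}.

\begin{Cor}
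In the unrestricted case, suppose that $A$ has rank $m$ and $P$ is box-integer. Then the upper bound
$$e^{H(X)}\min_{I\ \mathrm{a\ basis}}\ \prod_{j\in I}\frac1{1+z_j}$$
of \cite[Theorem 1]{Sh} exceeds $|P\cap\Z^n|$ by a factor of at most $(64n/m)^{m/2}$.
\end{Cor}

The method extends to polytopes with further inequalities. Define the {\sl defect} of a face of $Q\subseteq\Omega$ to be its codimension in the smallest face of $\Omega$ containing it.

\begin{Thm}
Let $Q\subseteq\Omega$ be a polytope all of whose faces have defect at most $k$, where $k\geq1$. Then $|Q\cap\Z^n|\leq e^{H(X)}$ and
$$|\gv(Q)|\geq(e\sqrt\pi)^{-k}\Big(1+\frac2k\sum_jv_j\Big)^{-k/2}e^{H(X)}.$$
\end{Thm}

Taking $Q$ to be the convex hull of an arbitrary nonempty set $S\subseteq\{0,1\}^n$, we obtain bounds on $|S|$ from both sides. Another consequence is purely geometric.

\begin{Cor}
A centrally symmetric polytope with $2n$ facets and dimension $n-m$, where $m\geq1$, has at least
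$$2^n\,(e\sqrt\pi)^{-m}\Big(1+\frac n{2m}\Big)^{-m/2}$$
vertices.
\end{Cor}

Finally, a {\sl $b$-factor} of a graph is a set of edges meeting each vertex $i$ exactly $b_i$ times. Here $P$ need not be integral, so we maximize entropy over its integer hull.

\begin{Thm}
Let $A$ be the vertex-edge incidence matrix of a loopless multigraph on $m$ vertices which has a $b$-factor. Let $Q\subseteq[0,1]^n$ be the convex hull of its $b$-factors. Then the number of $b$-factors lies between $36^{-m}\G(Q)$ and $\G(Q)$.
\end{Thm}

\subsection{Plan of paper}
Section 3 contains comparisons with earlier work and some examples. Section 4 is the core of the paper: it proves an entropy inequality and deduces the lower bounds in Theorems 1 and 3 and Corollary 3. The upper bounds and Corollary 2 are proved in section 5, and Theorem 4 in section 6.

\section{Discussion and examples}

Theorem 2 belongs to the line of work begun by Hal\'asz~\cite{Ha}. Its proof, a Fourier estimate in which the columns are grouped into independent sets, follows Oskolkov~\cite{Ho}, Shapiro~\cite{Sh}, and Ferber, Jain and Zhao~\cite{FJZ}. We claim no novelty for that method. The chain $(F_i)$ is the principal partition of a weighted matroid~\cite{Fu}. It is found by submodular minimization, while $z$ is found by convex programming.

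For volumes, Barvinok and Rudelson~\cite{BR} proved that a maximum-entropy formula is accurate to within $C^m$. For integer points, the closest lower bounds come from the capacity method of Gurvits~\cite{Gu}, applied to contingency tables in~\cite{BLP}. Leake and Mohammadi Yekta~\cite{LM} extended it to all totally unimodular $A$ and integer $b$, obtaining
$$e^{-m}(1+\|b\|_1)^{-m}e^{H(X)}\leq|P\cap\Z^n|\leq e^{H(X)}.$$
Corollary 1 has a weaker hypothesis, and the ratio of its two bounds does not depend on $b$. For contingency tables and for common bases of two matroids there are now randomized approximation schemes~\cite{OA1,CL}. As algorithms, these are far more accurate than any formula considered here.

Anari, Oveis Gharan and Vinzant~\cite{AOV} estimated the numbers of bases and common bases of matroids by maximizing entropy over the convex hull. As we recall it, the preprint~\cite{OA2} proves the corresponding inequality for perfect matchings in general graphs by means of the dimensions of faces. The idea of controlling a loss of entropy by such dimensions should be credited to that work, and we do not claim the case $b=(1,\ldots,1)$ of Theorem 4 as new. Our proof adds constraints on second moments, which permit non-binary variables, and an interpolation by Gaussian noise, which produces the correct factor $D^{-1/2}$.

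Concerning Corollary 3, B\'ar\'any and Lov\'asz~\cite{BL} showed that a {\sl simple} centrally symmetric $d$-polytope has at least $2^d$ vertices. Without simplicity, Barvinok~\cite{Ba} obtained $2^{\gamma d}$ vertices, for some $\gamma>0$, when there are $O(d)$ facets. Our bound says nothing when $m$ is close to $n$. When $m$ is small compared to $n$, it has the right order, as the first example shows.

\subsection{Examples}
Let $p\geq4$ be even and $n=pm$. The product of $m$ copies of $\{x\in[0,1]^p:\sum_j x_j=p/2\}$ is centrally symmetric, has $2n$ facets and dimension $n-m$, and has
$$\binom p{p/2}^m\leq2^n(m/n)^{m/2}$$
vertices. So Corollary 3 and Theorem 3 are sharp up to a factor $C^m$. The count divided by $\G$ is $(\pi^{-1/2}+o(1))^m$ as $p\to\infty$, so an exponential factor is needed in Corollary 1.

Next take a $k$-uniform, $d$-regular hypergraph on $m$ vertices, with $k\geq2$, whose fractional perfect matching polytope is integral. This holds for all balanced hypergraphs~\cite[Chapter 83]{Sc}, whose incidence matrices need not be totally unimodular. Here $z_j=1/d$, so $H(X)\geq(m/k)\ln d$, and $D\leq2^m$ by \eqref{jensen}. Theorem 1 gives at least $7^{-m}d^{m/k}$ perfect matchings, against the trivial upper bound $d^{m/k}$.

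Lastly, take a simple $d$-regular graph on $m$ vertices. Let $1\leq r\leq d/2$ with $rm$ even, and suppose that the edge connectivity is at least $d/r$. Barvinok~\cite{Ba} proved under similar conditions that there are exponentially many $r$-factors. Theorem 4 shows that their number is
$$e^{O(m)}\,r^{-m/2}\exp\Big(\frac{md}2\,h(r/d)\Big),$$
where $h$ is the binary entropy function and the implied constant is absolute.

Indeed, the constant vector $r/d$ satisfies the inequalities \eqref{blossom} below, so it is $z$. The common variance $v$ satisfies $r/2\leq dv\leq r$. A connected subgraph on $k$ vertices has rank at least $k-1$ and at most $(k-1)(d+1)/2$ edges, so $2\rho_i\leq(d+1)v$. Concavity of the logarithm and \eqref{jensen} now give
$$\frac{dm}{d+1}\ln\big(1+(d+1)v\big)\leq\ln D\leq m\ln(1+dv),$$
whence $D=e^{O(m)}r^m$.

\section{Proofs of the lower bounds}

Fix a polytope $Q\subseteq\Omega$. For $y\in Q$, let $T_y(Q)$ be the space of vectors $u$ such that $y\pm\varepsilon u\in Q$ for small $\varepsilon$. Define the {\sl local rank}
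$$\rk_y(J)=|J|-\dim\big(T_y(Q)\cap\R^J\big),$$
where $\R^J$ consists of the vectors supported on $J$. This is the dimension of the image of $\R^J$ in $\R^n/T_y(Q)$, so it increases with $J$. Call $j$ {\sl free at $y$} if $0<y_j<1$ in the binary case, or $y_j>0$ in the unrestricted case.

Let $Z_\tau$ be a centered Gaussian variable of variance $\tau$, and put
$$c(\tau)=\E\Var(Z_\tau\mid Z_\tau\bmod1),\qquad\Lambda(\tau)=\int_0^\tau\frac{c(s)}{2s^2}\,ds.$$
All of our lower bounds come from one statement.

\begin{PropA}
Let $\tau_1,\ldots,\tau_n>0$, and let $\beta\geq0$ be a measurable function on $(0,\infty)$. Suppose that for every $\tau>0$ and $y\in Q$, the set $J=\{j\text{ free at }y:\tau_j>\tau\}$ has a subset $L$ with
\begin{equation}\label{hyp}
c(\tau)\rk_y(J\setminus L)+\sum_{j\in L}y_j(1-y_j)\leq\beta(\tau),
\end{equation}
where $L$ is required to be empty in the unrestricted case. Then the maximum-entropy vector $X$ of $Q$ satisfies
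$$\ln|\gv(Q)|\geq H(X)-\sum_j\frac{v_j}{2\tau_j}-\int_0^\infty\frac{\beta(\tau)}{2\tau^2}\,d\tau.$$
\end{PropA}

The set $L$ is needed only for Theorem 4.

\subsection{Supporting results and proof of Proposition 1a}
Fix an integer $N\geq1$, with $N=1$ in the binary case. If $\xi$ has law $\sigma$ on $\{0,\ldots,N\}$ and is independent of $Z_\tau$, write
$$f_\tau(\sigma)=H(\xi\mid\xi+Z_\tau),\qquad\eta_\tau(\sigma)=\E\Var(\xi\mid\xi+Z_\tau).$$
Thus $\eta_\tau(\sigma)\leq\Var\sigma$, and $f_\tau$ is continuous in $\sigma$.

\begin{Lem}
As $\tau\to0$, $f_\tau(\sigma)\to0$ uniformly in $\sigma$. Moreover,
$$\frac{\partial}{\partial\tau}f_\tau(\sigma)=\frac{\eta_\tau(\sigma)}{2\tau^2},\qquad f_\tau(\sigma)\geq H(\sigma)-\frac{\Var\sigma}{2\tau},$$
and if $\Var\sigma>0$, then
\begin{equation}\label{mmse}
\eta_\tau(\sigma)\leq c(\tau)\Big(1-\frac{\eta_\tau(\sigma)}{\Var\sigma}\Big).
\end{equation}
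\end{Lem}

\begin{Lem}
We have $\Lambda(\tau)\leq\frac12\ln(2\pi e\tau)+\frac1{12\tau}$. Consequently, for $\rho\geq0$,
\begin{equation}\label{cost}
\frac\rho{1+2\rho}+\Lambda\big(\rho+\tfrac12\big)\leq\ln(e\sqrt\pi)+\tfrac12\ln(1+2\rho).
\end{equation}
\end{Lem}

Let $\mathcal N$ be the set of tuples $\nu=(\nu_1,\ldots,\nu_n)$ of laws on $\{0,\ldots,N\}$ whose vector of means lies in $Q$. We take $N$ large enough that $\mathcal N$ is nonempty; it is then a polytope. A law $\mu$ on $\gv(Q)$ is {\sl admissible} for $\nu$ if, for every $j$, its $j$th coordinate has the same mean as $\nu_j$ and no larger second moment.

Admissible laws exist. Choose a cube $k+[0,1]^n$, $k\in\Z^n$, containing the mean vector $y$, and write $y$ as an average of vertices of $Q\cap(k+[0,1]^n)$. The polynomial $(x_j-k_j)(x_j-k_j-1)$ is nonpositive at those vertices and nonnegative on the integers. This gives the comparison of second moments.

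Let $K(\nu)$ be the largest entropy of an admissible law, so that $0\leq K\leq\ln|\gv(Q)|$. The constraints are linear in $(\mu,\nu)$, so $K$ is concave. A finite concave function on a polytope is lower semicontinuous~\cite[Theorem 10.2]{Ro}. Hence the maximum in the next lemma is attained.

\begin{Lem}
Let $s_1,\ldots,s_n>0$, and let $\nu$ maximize $\sum_jf_{s_j}(\nu_j)-K(\nu)$ over $\mathcal N$. Let $y$ be its mean vector. If $\Var\nu_j>0$ for all $j\in J$, then
$$\sum_{j\in J}\Big(1-\frac{\eta_{s_j}(\nu_j)}{\Var\nu_j}\Big)\leq\rk_y(J).$$
\end{Lem}

We postpone the proofs of the lemmas to section 4.2.

{\sl Proof of Proposition 1a.}\quad
We raise the noise from zero, stopping in coordinate $j$ at the level $\tau_j$. Put
$$\Phi_\tau(\nu)=\sum_jf_{\min(\tau,\tau_j)}(\nu_j)-K(\nu),\qquad\Psi(\tau)=\max_{\nu\in\mathcal N}\Phi_\tau(\nu).$$
By Lemma 1, $\Psi$ is locally Lipschitz on $(0,\infty)$, and $\limsup_{\tau\to0}\Psi(\tau)\leq0$.

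Let $\tau\notin\{\tau_1,\ldots,\tau_n\}$ be a point where $\Psi$ is differentiable, and let $\nu$ maximize $\Phi_\tau$. The function $s\mapsto\Psi(s)-\Phi_s(\nu)$ is nonnegative and vanishes at $\tau$. Therefore
$$2\tau^2\,\Psi'(\tau)=\sum_{j:\,\tau_j>\tau}\eta_\tau(\nu_j).$$
Take $J$ and $L$ as in \eqref{hyp}, for the mean vector $y$ of $\nu$. Only indices with $\Var\nu_j>0$ contribute to the sum, and these are free at $y$. An index $j\in L$ contributes at most $\Var\nu_j=y_j(1-y_j)$. By \eqref{mmse}, Lemma 3 and the monotonicity of $\rk_y$, the remaining indices contribute at most $c(\tau)\rk_y(J\setminus L)$ in total. Hence $\Psi'(\tau)\leq\beta(\tau)/(2\tau^2)$.

Integrating up to $\max_j\tau_j$ and using Lemma 1 again, we find that every $\nu\in\mathcal N$ satisfies
\begin{equation}\label{allnu}
\ln|\gv(Q)|\geq K(\nu)\geq\sum_j\Big(H(\nu_j)-\frac{\Var\nu_j}{2\tau_j}\Big)-\int_0^\infty\frac{\beta(\tau)}{2\tau^2}\,d\tau.
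\end{equation}
In the binary case, let $\nu_j$ be the law of $X_j$.

In the unrestricted case we truncate. On the event $X_j\geq M$, replace $X_j$ by its conditional mean $M+z_j$, rounded up or down at random without bias. The resulting law $\nu_j$ has finite support, mean $z_j$ and variance at most $v_j$. Its entropy tends to $H(X_j)$ as $M\to\infty$. Since $N$ does not appear in \eqref{allnu}, we may pass to the limit. $\blacksquare$

{\sl Proof of Theorem 1.}\quad
Take $Q=P$. If all indices in $J$ are free at $y$, then $T_y(P)\cap\R^J=\ker A\cap\R^J$, so $\rk_y(J)=\rk(J)$. Set $\tau_j=\rho_i+\frac12$ for $j\in F_i\setminus F_{i-1}$. Each set $\{j:\tau_j>\tau\}$ is one of the $F_i$, so \eqref{hyp} holds with $L=\emptyset$ and
\begin{equation}\label{beta}
\beta(\tau)=c(\tau)\sum_{i:\ \rho_i+1/2>\tau}m_i.
\end{equation}
Since $v(F_i\setminus F_{i-1})=m_i\rho_i$, the proposition gives
$$\ln|\gv(P)|\geq H(X)-\sum_im_i\Big(\frac{\rho_i}{1+2\rho_i}+\Lambda\big(\rho_i+\tfrac12\big)\Big).$$
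Now apply \eqref{cost} and $\sum_im_i\leq m$. $\blacksquare$

{\sl Proof of the lower bound in Theorem 3.}\quad
The local rank of the set of all indices free at $y$ is the defect of the smallest face containing $y$. Put $\rho=\frac1k\sum_jv_j$, and take every $\tau_j$ equal to $\rho+\frac12$. Then \eqref{hyp} holds with $L=\emptyset$, where $\beta(\tau)=kc(\tau)$ for $\tau<\rho+\frac12$ and $\beta(\tau)=0$ otherwise. The amount subtracted from $H(X)$ in the proposition is $k$ times the left side of \eqref{cost}. $\blacksquare$

{\sl Proof of Corollary 3.}\quad
After translation the polytope is given by inequalities $|\ell_j|\leq1$ for $n$ linear forms $\ell_j$. The coordinates $(1+\ell_j)/2$ identify it with a section of $[0,1]^n$ of codimension $m$ through the center. All its faces have defect at most $m$, and $z_j=\frac12$ for all $j$. Apply Theorem 3. $\blacksquare$

\subsection{Proofs of the lemmas}~

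{\sl Proof of Lemma 1.}\quad
Rounding $\xi+Z_\tau$ recovers $\xi$ with an error probability that tends to zero uniformly in $\sigma$. Fano's inequality then gives the first claim.

Next, $f_\tau(\sigma)=H(\xi)-I(\xi;\xi+Z_\tau)$. The identity of Guo, Shamai and Verd\'u~\cite{GSV} states that the derivative of this mutual information with respect to $1/\tau$ is $\eta_\tau(\sigma)/2$. This gives the formula for the derivative. Because Gaussian laws maximize differential entropy at given variance, the mutual information is at most $\frac12\ln(1+\Var\sigma/\tau)\leq\Var\sigma/(2\tau)$.

Finally, $\xi$ is an integer, so $\xi+Z_\tau$ determines $Z_\tau\bmod1$. It therefore determines $\xi+Z'$, where
$$Z'=Z_\tau-\E[Z_\tau\mid Z_\tau\bmod1].$$
The variable $Z'$ is independent of $\xi$ and has variance $c(\tau)$. The best affine estimate of $\xi$ from $\xi+Z'$ has mean square error $c(\tau)\Var\sigma/(c(\tau)+\Var\sigma)$. This is an upper bound for $\eta_\tau(\sigma)$, and rearranging gives \eqref{mmse}. $\square$

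{\sl Proof of Lemma 2.}\quad
Let $g_\tau$ be the density of $Z_\tau$, and let $p_\tau(t)=\sum_{k\in\Z}g_\tau(t+k)$. The conditional mean of $Z_\tau$ given $Z_\tau\equiv t\pmod1$ is $-\tau p_\tau'(t)/p_\tau(t)$. Thus
$$c(\tau)=\tau-\tau^2\int_0^1\frac{(p_\tau')^2}{p_\tau}.$$
Consider
$$B(\tau)=\E\ln\frac{p_\tau(Z_\tau)}{g_\tau(Z_\tau)}=\frac12\ln(2\pi e\tau)+\int_0^1p_\tau\ln p_\tau.$$
The heat equation $\partial_\tau p_\tau=\frac12p_\tau''$ and an integration by parts give $B'(\tau)=c(\tau)/(2\tau^2)$. Also $B\geq0$, because $p_\tau\geq g_\tau$. Hence $\Lambda\leq B$. By Parseval's identity and $e^{-x}\leq1/x$,
$$\int_0^1p_\tau\ln p_\tau\leq\int_0^1p_\tau^2-1=2\sum_{k\geq1}e^{-4\pi^2k^2\tau}\leq\frac1{12\tau}.$$
This proves the first claim. The left side of \eqref{cost} is then at most
$$\frac{\rho+1/6}{1+2\rho}+\frac12\ln\big(\pi e(1+2\rho)\big),$$
and the fraction is at most $\frac12$. $\square$

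{\sl Proof of Lemma 3.}\quad
Write $w_j=\Var\nu_j$ and $\eta_j=\eta_{s_j}(\nu_j)$. For $j\in J$ we have $\eta_j>0$, since a Gaussian observation excludes no value. Let $\Delta$ be the diagonal matrix on $\R^J$ with entries $\eta_j/w_j^2$.

Fix $u\in T_y(Q)\cap\R^J$. For $j\in J$, define
$$\nu_j^\varepsilon(k)=\nu_j(k)\big(1+\varepsilon\phi_j(k)\big),\qquad\phi_j(k)=\frac{u_j(k-y_j)}{w_j},$$
and leave the other laws unchanged. The tuple $\nu^\varepsilon$ has mean vector $y+\varepsilon u$, so it belongs to $\mathcal N$ for small $\varepsilon$ of either sign. We expand both parts of the maximized function to second order.

Let $\xi$ have law $\nu_j$, and put $Y=\xi+Z_{s_j}$. Up to a constant, $f_{s_j}(\nu_j)$ is the entropy of $\xi$ minus the differential entropy of $Y$. The perturbation multiplies the density of $Y$ by $1+\varepsilon\E[\phi_j(\xi)\mid Y]$, and $\phi_j$ is bounded. The second derivative at $\varepsilon=0$ is therefore
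$$-\E\,\phi_j(\xi)^2+\E\big(\E[\phi_j(\xi)\mid Y]\big)^2=-u_j^2\eta_j/w_j^2.$$
So, for some constant $\alpha$,
\begin{equation}\label{fexp}
\sum_jf_{s_j}(\nu_j^\varepsilon)=\sum_jf_{s_j}(\nu_j)+\alpha\varepsilon-\tfrac12\varepsilon^2u^T\Delta u+o(\varepsilon^2).
\end{equation}

Now let $\mu$ attain $K(\nu)$, and let $S$ be its support. Every law admissible for $\nu$ is supported in $S$; otherwise mixing a little of it into $\mu$ would increase the entropy. The same is true of every law admissible for $\nu^\varepsilon$, because its average with a law admissible for $\nu^{-\varepsilon}$ is admissible for $\nu$.

The constraints on $\mu$ are linear, so Lagrange multipliers give
$$-\ln\mu(x)=\lambda_0+\sum_j(\lambda_jx_j+\gamma_jx_j^2)\qquad(x\in S).$$
Here $\gamma_j\geq0$, and $\gamma_j=0$ unless the $j$th second moment constraint is tight. Let $\mu'$ be admissible for $\nu^\varepsilon$. The moments of $\nu^\varepsilon$ are affine in $\varepsilon$, so
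$$-\E_{\mu'}\ln\mu(x)\leq K(\nu)+\alpha'\varepsilon$$
for a constant $\alpha'$ independent of $\varepsilon$ and $\mu'$. Apply the inequality $H(\mu')\leq-\E_{\mu'}\ln\tilde\mu(x)$ to the law $\tilde\mu$ proportional to $\mu(x)e^{\varepsilon\langle\Delta u,x-y\rangle}$. Since $\mu'$ has mean $y+\varepsilon u$, we obtain
\begin{align}
K(\nu^\varepsilon)&\leq K(\nu)+\alpha'\varepsilon-\varepsilon^2u^T\Delta u+\ln\E_\mu e^{\varepsilon\langle\Delta u,x-y\rangle}\notag\\
&=K(\nu)+\alpha'\varepsilon-\varepsilon^2u^T\Delta u+\tfrac12\varepsilon^2u^T\Delta\Sigma\Delta u+o(\varepsilon^2),\label{kexp}
\end{align}
where $\Sigma$ is the covariance matrix of $(x_j)_{j\in J}$ under $\mu$.

Subtract \eqref{kexp} from \eqref{fexp}, and add the results for $\varepsilon$ and $-\varepsilon$. The maximality of $\nu$ forces
$$u^T\Delta u\leq u^T\Delta\Sigma\Delta u.$$
Thus the quadratic form of the positive semidefinite matrix $\Delta^{1/2}\Sigma\Delta^{1/2}$ is at least the squared norm on the subspace $\Delta^{1/2}(T_y(Q)\cap\R^J)$. The trace of the matrix is at least the dimension of this subspace. Admissibility gives $\Sigma_{jj}\leq w_j$, and so
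$$|J|-\rk_y(J)\leq\sum_{j\in J}\Delta_{jj}\Sigma_{jj}\leq\sum_{j\in J}\frac{\eta_j}{w_j}.\qquad\square$$

\section{Proofs of the upper bounds and Corollary 2}

Let $X$ be the maximum-entropy vector of a polytope $Q\subseteq\Omega$, and regard $H$ as a function of the mean. The entropy of a coordinate has infinite slope at each endpoint of its range. Hence any coordinate which is not free at $z$ is constant on $Q$. Taking gradients in the other coordinates, we have for $x\in Q\cap\Z^n$
$$-\ln\Prob[X=x]=H(X)+\langle\nabla H(z),x-z\rangle\leq H(X),$$
by the optimality of $z$. Therefore
\begin{equation}\label{count}
|Q\cap\Z^n|\leq e^{H(X)}\,\Prob[X\in Q].
\end{equation}
This completes the proof of Theorem 3.

{\sl Proof of Theorem 2.}\quad
By \eqref{count}, it suffices to bound $\Prob[AX=b]$. For $j\in F_i\setminus F_{i-1}$, put $\theta_j=v_j/\rho_i$, or $\theta_j=0$ if $\rho_i=0$. For any set $J$, write $J_i=J\cap(F_i\setminus F_{i-1})$. The definition of $\rho_i$ and the submodularity of rank give
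$$\sum_{j\in J_i}\theta_j\leq\rk(J_i\cup F_{i-1})-\rk(F_{i-1})\leq\rk(J\cap F_i)-\rk(J\cap F_{i-1}).$$
Summing over $i$ yields $\sum_{j\in J}\theta_j\leq\rk(J)$. By Edmonds' description of the matroid polytope~\cite[Chapter 40]{Sc}, $\theta$ is a convex combination $\sum_I\lambda_I\mathbf 1_I$ of indicator vectors of independent sets of columns.

If $\theta_j=0$, then $X_j$ is constant, and we omit $j$ from the products below. Note that
\begin{equation}\label{Dtheta}
D=\prod_j(1+2v_j/\theta_j)^{\theta_j}.
\end{equation}

The columns generate a free abelian group of finite rank. Let $\chi$ be a Haar-random character of this group, and let $\varphi_j(\zeta)=\E\zeta^{X_j}$. If $I$ is independent, then the values $\chi(a_j)$, $j\in I$, are independent and uniform on the unit circle. Fourier inversion and H\"older's inequality give
\begin{equation}\label{holder}
\Prob[AX=b]\leq\E\prod_I\Big(\prod_{j\in I}|\varphi_j(\chi(a_j))|^{1/\theta_j}\Big)^{\lambda_I}\leq\prod_jM_j(1/\theta_j)^{\theta_j},
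\end{equation}
where $M_j(p)$ is the mean of $|\varphi_j|^p$ on the circle.

Put $s=\sin^2(t/2)$. Then $|\varphi_j(e^{it})|^2$ equals $1-4v_js$ for a Bernoulli variable and $(1+4v_js)^{-1}$ for a geometric one. Hence $|\varphi_j(e^{it})|^p\leq(1+2pv_js)^{-1}$, for all $p>0$ in the first case and all $p\geq2$ in the second. In these ranges, integration gives
$$M_j(p)\leq(1+2pv_j)^{-1/2}.$$
Together with \eqref{Dtheta} and \eqref{holder}, this settles the binary case.

In the unrestricted case, the indices with $\theta_j>\frac12$ need separate treatment. For each of them write $\Prob[X_j=k]=(1-q)q^k$, and let $X_j'$ be an independent copy of $X_j$. Then $\Prob[X_j=k]\leq(1+q)\Prob[X_j-X_j'=k]$ for all $k$. So we may replace $X_j$ by $X_j-X_j'$, whose characteristic function is $|\varphi_j|^2$, at the cost of a factor $1+q\leq(1+q)^{2\theta_j}$.

With $\rho=v_j/\theta_j\geq v_j$, the index $j$ now contributes at most
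$$\big((1+q)^2(1+4\rho)^{-1/2}\big)^{\theta_j}\leq\big(3(1+2\rho)^{-1/2}\big)^{\theta_j}.$$
The last inequality holds because $v_j=q/(1-q)^2$, so that
$$(1+q)^4\,\frac{1+2\rho}{1+4\rho}\leq(1+q)^4\,\frac{1+2v_j}{1+4v_j}=(1+q)^2(1+q^2)\leq8.$$
Since $\sum_j\theta_j\leq m$, we conclude that $\Prob[AX=b]\leq3^mD^{-1/2}$. $\blacksquare$

Corollary 1 is immediate from Theorems 1 and 2.

{\sl Proof of Corollary 2.}\quad
In \eqref{Dtheta}, use $1+2v_j/\theta_j\leq(e/\theta_j)(1+z_j)^2$. The function $t\ln(e/t)$ is concave and increasing on $[0,1]$, and $\theta$ is an average of indicator vectors of independent sets. Thus
$$D\leq\Big(\frac{en}m\Big)^m\max_{I\ \mathrm{a\ basis}}\ \prod_{j\in I}(1+z_j)^2.$$
The claim follows from Theorem 1 and $e^3\pi<64$. $\blacksquare$

\section{Proof of Theorem 4}

We are in the binary case, with $A$ the incidence matrix of the graph. For a set $U$ of vertices, let $\delta(U)$ be the set of edges with exactly one end in $U$. By a theorem of Edmonds and Johnson~\cite[Chapter 33]{Sc}, $Q$ consists of the points $x\in P$ such that
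\begin{equation}\label{blossom}
\sum_{j\in\delta(U)\setminus F}x_j+\sum_{j\in F}(1-x_j)\geq1
\end{equation}
whenever $F\subseteq\delta(U)$ and $|F|+\sum_{i\in U}b_i$ is odd.

There may be exponentially many such inequalities. At any one point, however, few of them matter, and those involve little variance.

\begin{Lem}
For each $y\in Q$, the space $T_y(Q)$ is cut out of $T_y(P)$ by at most $m$ linear equations. They can be chosen so that the set $L_y$ of variables occurring in them satisfies $\sum_{j\in L_y}y_j(1-y_j)\leq m$.
\end{Lem}

{\sl Proof of Theorem 4.}\quad
The upper bound is Theorem 2. For the lower bound, choose the $\tau_j$ as in the proof of Theorem 1, using the maximum-entropy vector of $Q$. Let $y$ and $J$ be as in Proposition 1a.

For $\tau\leq1$ take $L=\emptyset$; by Lemma 4, $\rk_y(J)\leq\rk(J)+m$. For $\tau>1$ take $L=J\cap L_y$; then $\rk_y(J\setminus L)=\rk(J\setminus L)\leq\rk(J)$. So \eqref{hyp} holds if we add to \eqref{beta} the term $mc(\tau)$ for $\tau\leq1$ and the term $m$ for $\tau>1$.

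By Lemma 2, this increases the integral in the proposition by
$$m\big(\Lambda(1)+\tfrac12\big)\leq2.003\,m.$$
The vertices of $Q$ are the $b$-factors, and $e\sqrt\pi\cdot e^{2.003}<36$. $\blacksquare$

{\sl Proof of Lemma 4.}\quad
We first rewrite \eqref{blossom} in terms of odd cuts, following Padberg and Rao~\cite{PR}. Orient the edges arbitrarily. Subdivide each edge $j$ by a new vertex, and give the half at its tail weight $x_j$ and the half at its head weight $1-x_j$. Label each new vertex $1$, and label each old vertex $i$ with $b_i$ plus its indegree.

Call a set $W$ of vertices {\sl odd} if its labels have odd sum. Let $d_x(W)$ be the weight of its cut, and call the set of old vertices in $W$ its {\sl trace}. An edge $j$ leaving the trace contributes $x_j$ or $1-x_j$ to $d_x(W)$. Every other edge contributes a constant, $0$ or $1$.

If $x$ is a $b$-factor, the weighted degree of each vertex has the parity of its label. Hence the labels have even total, and $d_x(W)\geq1$ on $Q$ for every odd $W$. Conversely, \eqref{blossom} is the inequality $d_x(W)\geq1$ for a set $W$ with trace $U$. This set contains the midpoints of the edges inside $U$, and midpoints of edges in $\delta(U)$ as dictated by $F$. Its label sum has the parity of $|F|+\sum_{i\in U}b_i$.

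Call an odd set {\sl tight} if $d_y(W)=1$, and let $\ell_W$ be the restriction to $T_y(P)$ of the linear part of $x\mapsto d_x(W)$. Then $T_y(Q)$ is the common kernel of the $\ell_W$ for tight $W$. Note that a half-edge of weight zero at $y$ keeps weight zero along $T_y(P)$.

We now use the standard uncrossing argument. Two sets {\sl cross} if they divide the vertices into four nonempty parts. Suppose that tight sets $W,W'$ cross. After complementing $W'$ if necessary, $W\cap W'$ and $W\cup W'$ are odd. The sum of their cut weights is $2$ minus twice the weight between $W\setminus W'$ and $W'\setminus W$. So that weight is zero, both sets are tight, and
$$\ell_W+\ell_{W'}=\ell_{W\cap W'}+\ell_{W\cup W'}.$$
Let $\mathcal L$ be a maximal family of pairwise noncrossing tight sets. If a tight set $W$ crosses $W'\in\mathcal L$, then the two sets on the right cross fewer members of $\mathcal L$ than $W$ does. By induction, the forms of the members of $\mathcal L$ span all the $\ell_W$.

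Replace members of $\mathcal L$ by their complements so that all avoid a fixed old vertex. Any two are then nested or disjoint, and so are their traces. Thus there are at most $m$ distinct traces with two or more elements.

A tight set with empty trace has $\ell_W=0$. The same holds if the trace is $\{i\}$. Indeed, the section of the cube by the degree equation at $i$ has integer vertices, and they satisfy $d_x(W)\geq1$ by parity. So this inequality holds throughout $P$, with equality at $y$.

Next let $W\neq W'$ be tight sets with the same trace. They differ in a positive even number of midpoints. Each of the corresponding edges contributes exactly $1$ to $d_x(W)+d_x(W')$, for every $x$. At $y$ this sum is $2$, so all other half-edges in the two cuts have weight zero there. Hence $\ell_W+\ell_{W'}=0$.

One equation for each of at most $m$ traces $U$ therefore suffices. It involves only the edges in $\delta(U)$, and
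$$\sum_{j\in\delta(U)}y_j(1-y_j)\leq d_y(W)=1.\qquad\square$$

\begin{thebibliography}{99}

\bibitem{AOV} N.~Anari, S.~Oveis Gharan, and C.~Vinzant. Log-concave polynomials, I: Entropy and a deterministic approximation algorithm for counting bases of matroids. {\em Duke Mathematical Journal}, 170, 2021.

\bibitem{BL} I.~B\'ar\'any and L.~Lov\'asz. Borsuk's theorem and the number of facets of centrally symmetric polytopes. {\em Acta Mathematica Academiae Scientiarum Hungaricae}, 40, 1982.

\bibitem{Ba} A.~Barvinok. A bound for the number of vertices of a polytope with applications. {\em Combinatorica}, 33, 2013.

\bibitem{BH} A.~Barvinok and J.~Hartigan. Maximum entropy Gaussian approximations for the number of integer points and volumes of polytopes. {\em Advances in Applied Mathematics}, 45:252--289, 2010.

\bibitem{BR} A.~Barvinok and M.~Rudelson. A quick estimate for the volume of a polyhedron. arXiv:2112.06322.

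\bibitem{BLP} P.~Br\"and\'en, J.~Leake, and I.~Pak. Lower bounds for contingency tables via Lorentzian polynomials. {\em Israel Journal of Mathematics}, 253, 2023.

\bibitem{CL} X.~Chen and K.~Liu. An FPRAS for counting common bases of two matroids. arXiv:2610.06724.

\bibitem{FJZ} A.~Ferber, V.~Jain, and Y.~Zhao. On the number of Hadamard matrices via anti-concentration. arXiv:1808.07222.

\bibitem{Fu} S.~Fujishige. Lexicographically optimal base of a polymatroid with respect to a weight vector. {\em Mathematics of Operations Research}, 5, 1980.

\bibitem{GSV} D.~Guo, S.~Shamai, and S.~Verd\'u. Mutual information and minimum mean-square error in Gaussian channels. {\em IEEE Transactions on Information Theory}, 51:1261--1282, 2005.

\bibitem{Gu} L.~Gurvits. Van der Waerden/Schrijver--Valiant like conjectures and stable (aka hyperbolic) homogeneous polynomials: one theorem for all. {\em Electronic Journal of Combinatorics}, 15, 2008.

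\bibitem{Ha} G.~Hal\'asz. Estimates for the concentration function of combinatorial number theory and probability. {\em Periodica Mathematica Hungarica}, 8:197--211, 1977.

\bibitem{Ho} R.~Howard. Estimates on the concentration function of sets in $\R^d$: Notes on lectures of Oskolkov. Lecture notes, University of South Carolina.

\bibitem{LM} J.~Leake and M.~Mohammadi Yekta. Log-concavity and approximate counting for totally unimodular polytopes. arXiv:2609.39917.

\bibitem{OA1} OpenAI. An FPRAS for cell-bounded contingency tables. Preprint, github.com/openai/math, 2026.

\bibitem{OA2} OpenAI. Entropy and face dimension of the perfect-matching polytope. Preprint, 2026. (Cited from memory.)

\bibitem{PR} M.~W.~Padberg and M.~R.~Rao. Odd minimum cut-sets and $b$-matchings. {\em Mathematics of Operations Research}, 7:67--80, 1982.

\bibitem{Ro} R.~T.~Rockafellar. {\em Convex Analysis}. Princeton University Press, 1970.

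\bibitem{Sc} A.~Schrijver. {\em Combinatorial Optimization: Polyhedra and Efficiency}. Springer, 2003.

\bibitem{Sh} A.~Shapiro. Bounds on the number of integer points in a polytope via concentration estimates. arXiv:1011.6252.

\end{thebibliography}
\end{document}
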